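# Validity of Flexible Dual Optimal Inequalities via Capped Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flexible dual optimal inequalities (F-DOIs) were introduced by Lokhande, Wang, Singh and Yarkony to accelerate column generation for weighted set packing. Their main result is that F-DOIs leave the value of the linear programming relaxation unchanged and are unused at termination. We give a short proof of this result from linear programming duality alone. One explicit formula turns optimal prices of the original problem into feasible prices of the stabilized problem, and one line verifies it. The argument needs no exchange of columns, applies at every iteration, and also establishes that ordinary pricing suffices.

## 1 Introduction

In this paper we study why flexible dual optimal inequalities are valid.

**The Problem Setup.** In minimum weight set packing (MWSP) one selects disjoint sets of observations, called hypotheses, of least total cost. Column generation (CG) solves the linear programming (LP) relaxation by growing a pool of hypotheses. The F-DOIs of Lokhande et al. (2020) allow the pooled hypotheses to overlap, at a penalty that bounds the cost of deleting the repeated observations. One must show that this freedom does not change the final answer.

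**Traditional Approaches.** Lokhande et al. use an exchange argument. They locate an over-covered observation and a suitable hypothesis, move weight to a smaller hypothesis, and contradict optimality. A second argument deals with pricing. Haghani, Contardo and Yarkony (2020, Propositions 2 and 4) follow the same plan for set covering, with a tie-breaking rule among optimal solutions. The exchange is delicate: the smaller hypothesis may be missing from the pool, and it has penalties of its own, which can destroy feasibility (see Section 4).

**Validity via Capped Prices.** We work in the dual. A hypothesis can be made to pay, for each of its observations, the smaller of the observation's price and its deletion penalty. Paying the penalties on a subset costs at least as much as deleting that subset, and the hypothesis that remains already satisfies its own dual constraint. Capped prices are therefore feasible.

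**Core Contribution.** **(1)** We prove the validity proposition and the pricing claim of Lokhande et al. together, with no additional assumption. **(2)** We show that equality of the optimal values does not need their margin $\epsilon>0$, which serves only to make the artificial variables vanish.

**Paper Organization.** Section 2 fixes notation and credits related ideas. Section 3 contains the statement and its proof. Section 4 gives two small examples, and Section 5 concludes.

## 2 Preliminaries

Section 2.1 recalls the relaxation, and Section 2.2 describes the earlier ideas on which we draw. The only outside result we use is LP duality: if a linear program is feasible and bounded, or if it and its dual are both feasible, then both have optimal solutions and their values agree.

### 2.1 An LP Formulation of MWSP

**Observations and Hypotheses.** Let $\mathcal D$ be a finite set of observations and $\mathcal G$ its power set. A hypothesis $g\in\mathcal G$ has cost $\Gamma_g$, with $\Gamma_\emptyset=0$. Forbidden hypotheses may be given cost $+\infty$. They are omitted from the primal, and their dual constraints hold trivially.

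**The Master Problem.** The relaxation and its dual are

$$
\zeta^*=\min_{\gamma\ge0}\ \sum_{g\in\mathcal G}\Gamma_g\gamma_g
\quad\text{s.t.}\quad \sum_{g\ni d}\gamma_g\le1\quad\forall d\in\mathcal D, \tag{1}
$$

$$
\zeta^*=\max_{\mu\ge0}\ -\sum_{d\in\mathcal D}\mu_d
\quad\text{s.t.}\quad \Gamma_g+\sum_{d\in g}\mu_d\ge0\quad\forall g\in\mathcal G. \tag{2}
$$

Problem (1) is feasible and bounded, so both optima are attained. We call $\mu_d$ the price of $d$. Our dual variables are the negatives of the variables $\lambda$ of Lokhande et al.

### 2.2 Related Approaches

*Ben Amor, Desrosiers and Valério de Carvalho (2006)* developed the general theory of dual optimal inequalities; see also Gschwind and Irnich (2016). The principle that it suffices to preserve one optimal dual solution comes from this theory. So does the idea of perturbing the inequalities slightly to recover primal feasibility.

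*Yarkony, Adulyasak, Singh and Desaulniers (2020)* introduced the varying inequalities for set packing. These have one deletion penalty per observation, and F-DOIs refine them.

*Yarkony, Haghani and Regan (2021, Section 2.5)* describe F-DOIs informally as adding all subsets of the pooled columns at overestimated costs. Inequality (8) below is a dual counterpart of that description.

Cutting a quantity into consecutive layers, as we do in (6), is a standard device for piecewise linear functions. Part (b) of our proof is the weak duality step in the pricing claim of Lokhande et al. What we add is the capping argument of part (a) and its reuse in part (c). We know of no earlier proof of the result along these lines.

## 3 Flexible Dual Optimal Inequalities

Section 3.1 states the formulation, and Section 3.2 proves it valid. Section 3.3 records consequences for the algorithm, none of which is needed for the proof.

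### 3.1 Formulation with F-DOIs

Let the pool $\hat{\mathcal G}\subseteq\mathcal G$ consist of hypotheses of finite cost. Each $g\in\hat{\mathcal G}$ has penalties $\Xi_{dg}$, which are positive for $d\in g$ and zero otherwise. They satisfy the *removal bound*

$$
\Gamma_g+\sum_{d\in S}\Xi_{dg}\ \ge\ \Gamma_{g\setminus S}+\epsilon
\qquad\forall g\in\hat{\mathcal G},\ \ \emptyset\ne S\subseteq g. \tag{3}
$$

This is the hypothesis of Lokhande et al., imposed here only on subsets of pooled hypotheses. They take $\epsilon>0$, and we allow $\epsilon\ge0$.

For each $d$, list the distinct positive values of $\Xi_{dg}$ over the pool as *levels* $\omega_{d1}<\omega_{d2}<\cdots$, and put $\omega_{d0}=0$. For each level $z\ge1$ define

$$
\Delta_{dz}=\omega_{dz}-\omega_{d,z-1}>0,\qquad
Z_{dzg}=\begin{cases}1&\text{if }\Xi_{dg}\ge\omega_{dz},\\0&\text{otherwise.}\end{cases}
$$

The restricted master problem with F-DOIs and its dual are

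$$
\zeta_{DOI}=\min_{\gamma,\xi\ge0}\ \sum_{g\in\hat{\mathcal G}}\Gamma_g\gamma_g+\sum_{d,z}\Delta_{dz}\xi_{dz}
\quad\text{s.t.}\quad \sum_{g\in\hat{\mathcal G}}Z_{dzg}\gamma_g\le1+\xi_{dz}\quad\forall d,z, \tag{4}
$$

$$
\zeta_{DOI}=\max_{0\le\nu\le\Delta}\ -\sum_{d,z}\nu_{dz}
\quad\text{s.t.}\quad \Gamma_g+\sum_{d,z}Z_{dzg}\nu_{dz}\ge0\quad\forall g\in\hat{\mathcal G}. \tag{5}
$$

Problem (4) is always feasible. The bounds $\nu_{dz}\le\Delta_{dz}$ are the F-DOIs.

At each iteration, CG finds an optimal solution $\hat\nu$ of (5) and forms the summed prices $\hat\mu_d=\sum_z\hat\nu_{dz}$. If $\hat\mu$ violates the constraint of (2) for some hypothesis, such a hypothesis is added to the pool. Otherwise CG *terminates*.

### 3.2 Validity

**Proposition.** *Suppose that (3) holds with $\epsilon\ge0$.*

*(a) For every pool, $\zeta_{DOI}\ge\zeta^*$.*

*(b) At termination of CG, $\zeta_{DOI}=\zeta^*$.*

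*(c) At termination of CG, if $\epsilon>0$, every optimal solution $(\gamma,\xi)$ of (4) has $\xi=0$, and $\gamma$ is optimal for (1).*

**Proof.** **(a)** Let $\mu$ be optimal for (2), and cut each price at the levels:

$$
\nu_{dz}=\min(\mu_d,\omega_{dz})-\min(\mu_d,\omega_{d,z-1}). \tag{6}
$$

Then $0\le\nu_{dz}\le\Delta_{dz}$, and telescoping gives

$$
\sum_z\nu_{dz}\le\mu_d,\qquad \sum_zZ_{dzg}\nu_{dz}=\min(\mu_d,\Xi_{dg}). \tag{7}
$$

Given $g\in\hat{\mathcal G}$, let $S=\{d\in g:\mu_d>\Xi_{dg}\}$. Then

$$
\Gamma_g+\sum_{d,z}Z_{dzg}\nu_{dz}
=\Gamma_g+\sum_{d\in S}\Xi_{dg}+\sum_{d\in g\setminus S}\mu_d
\ \ge\ \Gamma_{g\setminus S}+\sum_{d\in g\setminus S}\mu_d\ \ge\ 0. \tag{8}
$$

The first inequality is (3), and is trivial if $S$ is empty. The second is the constraint of (2) for $g\setminus S$. Thus $\nu$ is feasible for (5), and $\zeta_{DOI}\ge-\sum_{d,z}\nu_{dz}\ge-\sum_d\mu_d=\zeta^*$.

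**(b)** At termination, $\hat\mu$ is feasible for (2) and has objective value $\zeta_{DOI}$. Hence $\zeta_{DOI}\le\zeta^*$, and (a) gives equality.

**(c)** Choose $\delta\in(0,1)$ with $\delta\sum_{d\in g}\Xi_{dg}\le\epsilon$ for all $g\in\hat{\mathcal G}$. The discounted penalties $(1-\delta)\Xi$ satisfy (3) with margin $0$. Discounting leaves $Z$ unchanged and multiplies $\Delta$ by $1-\delta$, so $(\gamma,\xi)$ remains feasible and its cost falls by $\delta\sum_{d,z}\Delta_{dz}\xi_{dz}$. By (b) its cost was $\zeta^*$. By (a), applied to the discounted penalties, its cost is still at least $\zeta^*$. Hence $\xi=0$.

Finally, $Z_{d1g}=1$ exactly when $d\in g$, so the rows $z=1$ of (4) are now the packing constraints. Thus $\gamma$, extended by zero outside the pool, is feasible for (1) with cost $\zeta^*$. ∎

Part (b) is both the proposition and the pricing claim of Lokhande et al. Part (c) is their accompanying assertion that the artificial variables vanish.

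### 3.3 Pricing and Implementation

**Other Stopping Rules.** Since $\hat\nu\ge0$ and $Z_{dzg}=0$ for $d\notin g$,

$$
\Gamma_g+\sum_{d\in g}\hat\mu_d\ \ge\ \Gamma_g+\sum_{d,z}Z_{dzg}\hat\nu_{dz}. \tag{9}
$$

Suppose that penalties are defined for all hypotheses, and that CG stops only when the right side of (9) is nonnegative for every $g\in\mathcal G$. Then it has also terminated in our sense, so the Proposition covers this rule too.

**Finite Termination.** The proof of (a) shows that (5) is feasible, so it has an optimal solution at every iteration. For pooled $g$ the right side of (9) is nonnegative. Each generated hypothesis is therefore new, and CG terminates.

**Fewer Levels.** In practice the penalties are rounded up to a few selected levels. Rounding up preserves (3), so the Proposition applies to the rounded penalties.

**Binary Solutions.** Lokhande et al. also use their exchange to turn a feasible solution of (4) with binary $\gamma$ into a packing. This can be done in one pass. Keep each covered observation $d$ in a selected hypothesis $g_d$ that maximizes $\Xi_{dg}$, and delete it from the others.

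By the choice of $g_d$, row $(d,z)$ gives $\xi_{dz}\ge\sum_{g\ne g_d}Z_{dzg}\gamma_g$. Multiplying by $\Delta_{dz}$ and summing over $z$ yields

$$
\sum_z\Delta_{dz}\xi_{dz}\ \ge\ \sum_{g\ne g_d}\Xi_{dg}\gamma_g .
$$

The penalty term of (4) thus pays for every deletion. Applying (3) once to each altered hypothesis shows that the packing costs no more than $(\gamma,\xi)$.

## 4 Numerical Examples

**(A) An exchange can break feasibility.** Let $\mathcal D=\{a,b\}$ and $\hat{\mathcal G}=\mathcal G$, and let all costs be zero. Put $\Xi_{b,\{b\}}=3$, and let the other positive penalties equal $1$. Then (3) holds with $\epsilon=1$. Give weight $1$ to each of $\{a\}$, $\{b\}$ and $\{a,b\}$. With $\xi_{a1}=\xi_{b1}=1$ and $\xi_{b2}=0$, this is a feasible solution of (4) with cost $2$.

The exchange of Lokhande et al., applied to $a$ and $\{a,b\}$, moves one unit of weight from $\{a,b\}$ to $\{b\}$ and lowers $\xi_{a1}$ to zero. Row $(b,2)$ is now violated, and restoring it by setting $\xi_{b2}=1$ raises the cost to $3$.

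The starting point is not optimal, and by the Proposition it could not be. The example shows that feasibility after an exchange requires an argument of its own. The issue does not arise in (8), which uses neither the penalties of $g\setminus S$ nor its membership in the pool.

**(B) Part (c) needs a margin.** Let $\mathcal D=\{a\}$ and $\hat{\mathcal G}=\mathcal G$, with $\Gamma_{\{a\}}=-1$ and $\Xi_{a,\{a\}}=1$. Then (3) holds with $\epsilon=0$, and $\zeta_{DOI}=\zeta^*=-1$, as (b) asserts. However, $\gamma_{\{a\}}=1+t$, $\xi_{a1}=t$ is optimal for every $t\ge0$.

## 5 Conclusions

The validity of F-DOIs follows from one fact: under the removal bound, feasible prices still satisfy the constraint of a hypothesis after being capped at its deletion penalties. This bounds the stabilized problem from below at every iteration, and termination supplies the matching upper bound. The same lower bound, applied to slightly discounted penalties, forces the artificial variables to zero.
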